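\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Convergence of D2D Collaboration on Finite-Degree Random Graphs: Beyond the Mean Field Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Ye and Lui describe power-of-two-choices collaboration on static and dynamic graphs by a mean field ODE, and state that it converges exponentially fast to a unique stationary point. At finite degree this ODE is only an approximation. We prove convergence rates for the \emph{$N$-user system itself}. They hold at every load below one, from initial states with a bounded exponential moment, and their constants do not depend on $N$. On a static configuration graph with arbitrary degrees between $2$ and a fixed bound, the mean distance to stationarity per user is at most $Ce^{-ct^\alpha}$ for some $\alpha>0$. The earlier size-independent bounds for sparse networks are polynomial. One cannot take $\alpha=1$ in general: for a certain load and four degrees, the distance in the large-population limit is at least $e^{-Ct/\log^2t}$. In contrast, redrawing the graph at any positive rate makes the convergence exponential. The last result yields the ODE theorem in a corrected form and a stronger norm.
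\end{abstract}

\section{Introduction}
In device-to-device (D2D) collaboration, a user with a new task polls one neighbor, and the task joins the shorter of their two queues. Offloading and pricing decisions are then based on the stationary workloads. This is justified only if the workloads settle in a time that does not grow with the population.

Wang, Ye and Lui~\cite{wyl} study the question on uncorrelated graphs with finite, heterogeneous degrees. They replace the system by ordinary differential equations (ODEs), which are the same for static and dynamic graphs. Their main theorem asserts that the ODE converges globally and exponentially fast to a unique stationary point. At fixed degree, however, neighboring queues stay correlated as the population grows~\cite{gast,gbl-fluid}, so a theorem on the ODE does not determine how the network behaves. For the stochastic system, rapid mixing is known on the complete graph~\cite{lm}. The best size-independent rate that we know for sparse networks at all subcritical loads is the polynomial bound of Rutten and Mukherjee~\cite{rm}.

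Two difficulties arise in going further. First, a user whose neighbors have longer queues can receive tasks faster than it serves them, so there is no drift toward zero at the level of one user. Second, a large graph with unequal degrees contains every finite tree with those degrees, and some of these trees stay congested.

We show that congested regions are small enough to allow fast convergence, yet can be persistent enough to rule out an exponential rate. The upper bounds below hold at every load below one and for initial states with a bounded exponential moment.
\begin{itemize}[leftmargin=*]
\item On a \emph{static} configuration graph with any degrees in $[2,\Delta]$, the distance to stationarity per user, averaged over the graph, decays at a stretched-exponential rate uniformly in the population $N$ (Theorem~\ref{thm:static}). From bounded initial queues, the whole system mixes in time polylogarithmic in $N$ on most such graphs.
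\item For a certain load and set of four degrees, this decay is \emph{not exponential}, even from the empty state and in the weak distance used in~\cite{wyl} (Theorem~\ref{thm:lower}).
\item On a \emph{dynamic} bounded-degree configuration graph, redrawn at any positive rate, the decay is exponential uniformly in $N$ (Theorem~\ref{thm:dynamic}). A corrected version of the ODE theorem follows (Corollary~\ref{cor:ode}).
\end{itemize}

\section{System Model}
\subsection{D2D Collaboration}
We use the collaboration model of~\cite{wyl} with a fixed offloading probability. Each of $N$ users has exponential service times of mean one. It generates tasks at Poisson rate $\rho\in(0,1)$, which is $x_c\lambda/\mu$ in the notation of~\cite{wyl}. User $u$ polls user $v$ with probability $P_{uv}$. The task joins the shorter of their queues, and a fair coin breaks ties. On a graph, $u$ polls the far end of a uniformly chosen one of its $d_u$ half-edges. Let $Q(t)$ be the vector of queue lengths.

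Let $p(k)$ be the fraction of users with degree $k$, and $\overline k$ the mean degree. Among the users of degree $k$, let $s_{k,i}$ be the fraction with at least $i$ tasks, and put $q_{k,i}=s_{k,i}-s_{k,i+1}$. The mean field model of~\cite{wyl} is $s_{k,0}=1$ and, for $i\ge1$,
\begin{equation}\label{eq:ode}
\dot s_{k,i}=\rho q_{k,i-1}\sum_{k'}\frac{k+k'}{2\overline k}p(k')(s_{k',i-1}+s_{k',i})-q_{k,i}.
\end{equation}

\subsection{Static and Dynamic Graphs}
\textbf{Static graph}. Fix any degrees $2\le d_u\le\Delta$ with an even sum. The configuration graph $G$ is obtained by matching all half-edges uniformly at random. Loops and multiple edges are kept.

\textbf{Dynamic graph}. The matrix $P$ is random, and is replaced by an independent copy at the times of an independent Poisson process of rate $r>0$. We assume that, for a constant $\Lambda$ and all $u\ne v$,
\begin{equation}\label{eq:dyn}
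\sum\nolimits_{w}(P_{uw}+P_{wu})\le\Lambda\ \text{ a.s.},\qquad \E P_{uv}\le\Lambda/N.
\end{equation}
The graph $G$ satisfies Eq.~\eqref{eq:dyn} with $\Lambda=2\Delta$, also when its degrees are redrawn within $[2,\Delta]$. Unbounded degrees, such as the Poisson example in~\cite{wyl}, are not covered.

\subsection{Distance to Stationarity}
Put $\rho'=(1+\rho)/2$. Fix any $\eta\in(0,1/2]$ with $\rho'e^\eta<1$, and define
\[
a=(1-e^{-\eta})(1-\rho'e^\eta),\qquad M=\frac1N\sum_u\E e^{\eta Q_u(0)}.
\]
The initial state may be random and may depend on the current graph. It is independent of future arrivals, services and redraws.

For each $N$ the system has a unique stationary law (Appendix~\ref{app:tools}). In the static case this is a law for $Q$ given $G$, and in the dynamic case it is a law for $(P,Q)$. Let $Q^*$ be a stationary copy with the same graphs, arrivals, polls, coins and service clocks as $Q$. We study
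\[
W(t)=\frac1N\,\E\|Q(t)-Q^*(t)\|_1,
\]
where the expectation includes the graph. For fixed degrees, $W(t)$ bounds the expected distance between the two workload distributions in the norm
\[
\|\bm s\|=\sum\nolimits_kp(k)\sum\nolimits_{i\ge1}|s_{k,i}|.
\]
This norm dominates the distance of~\cite{wyl}, which gives level $i$ the weight $2^{-i}$.

\section{Convergence on Static Graph}
\subsection{Stretched-Exponential Rate}
Write $X^x(t)$ for the system started from $x$, with common randomness for all $x$. The main step is a contraction over a time of order $n$, up to an error that is exponentially small in $n$.

\begin{lem}\label{lem:round}
There are positive integers $A,C,n_0$, depending only on $\rho,\Delta,\eta$, with the following property. For each $n\ge n_0$ there is a time $t_*\le Cn$ such that, for every $N$ and all initial states $y\le x\le n\one$, which may be random and depend on $G$,
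\begin{multline*}
\E\|X^x(t_*)-X^y(t_*)\|_1\\
\le(1-n^{-A})\,\E\|x-y\|_1+2nNe^{-n}.
\end{multline*}
\end{lem}

The proof shows that the users whose queues exceed a multiple of $\log n$ form small clusters. Such a cluster drains to height $O(\log n)$. A difference between two copies at that height then disappears with probability at least $n^{-A}$. Iterating the lemma gives our main result.

\begin{thm}\label{thm:static}
Let $\rho<1$ and $\Delta\ge2$. There are $C,c,\alpha>0$, depending only on $\rho,\Delta,\eta$, such that the static configuration graph with any $N$ and any degrees in $[2,\Delta]$ satisfies
\[
W(t)\le CMe^{-ct^\alpha},\qquad t\ge0.
\]
\end{thm}

The theorem bounds the mixing time. It also provides the stationary point of the true large-population limit.

\begin{cor}\label{cor:static}
In the setting of Theorem~\ref{thm:static}, the following hold.

a) Let $N\ge2$ and $H\in\mathbb N$. With probability at least $1-1/N$ over $G$, the system started from any $x\le H\one$ is within total variation distance $1/N$ of stationarity at time $C(H+\log N)^{1/\alpha}$.

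b) Suppose the degree frequencies converge to $p$ as $N\to\infty$. For the degrees with $p(k)>0$, the expected workload distribution at time $t$ from the empty state has a coordinate-wise limit $\overline{\bm s}(t)$. The expected stationary workload distribution has a limit $\overline{\bm s}^*$, and $\|\overline{\bm s}(t)-\overline{\bm s}^*\|\le Ce^{-ct^\alpha}$.
\end{cor}

These three statements are proved in Appendix~\ref{app:static}.

\subsection{Influence of Heterogeneous Degrees}
Unequal degrees can push tasks toward the root of a tree. A \emph{pattern} is a finite rooted tree with a prescribed degree $d_v$ at each vertex. It is run in isolation: each edge $\{u,v\}$ brings tasks to its shorter end at rate $\rho/d_u+\rho/d_v$, and there are no other arrivals. The next lemma gives arbitrarily long queues with bounded degrees and a fixed load.

\begin{lem}\label{lem:pump}
There are integers $k>3$ and $K>600k$, and a constant $C$, for which the following holds at load $\rho=k/(k+3)$. For every large integer $H$ there is a pattern with at most $e^{CH}$ vertices and degrees in $\{k,600k,K\}$ whose root holds at least $2H$ tasks with stationary probability at least $1-H^{-2}$. The root has degree $k$ and $k-1$ children.
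\end{lem}

A user of degree three attached to three such roots receives tasks at rate exactly one while its queue is below theirs. Its queue then has no drift, and relaxes only on the time scale $H^2$.

\begin{thm}\label{thm:lower}
Take $k,K,\rho$ from Lemma~\ref{lem:pump}, and let $p$ be any degree distribution with support $\{3,k,600k,K\}$. There is a constant $C$ such that the limits in Corollary~\ref{cor:static} satisfy, for all large $t$,
\[
\sum_{i\ge1}2^{-i}\sum_{k'}p(k')\bigl(\overline s^*_{k',i}-\overline s_{k',i}(t)\bigr)\ge e^{-Ct/\log^2t}.
\]
In particular, Theorem~\ref{thm:static} cannot hold with $\alpha=1$ for all $\rho$ and $\Delta$.
\end{thm}

Both proofs are in Appendix~\ref{app:lower}.

\section{Convergence on Dynamic Graph}
\subsection{Exponential Rate}
The slow regions of Theorem~\ref{thm:lower} rely on edges that persist. Redrawing the graph removes this obstruction, however small the rate.

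\begin{thm}\label{thm:dynamic}
Let $\rho<1$ and $r>0$, and assume Eq.~\eqref{eq:dyn}. There are $C,c>0$, depending only on $\rho,r,\Lambda,\eta$, such that for every $N$,
\[
W(t)\le CMe^{-ct},\qquad t\ge0.
\]
\end{thm}

Thus static and dynamic graphs can converge at different orders, although Eq.~\eqref{eq:ode} is the same for both.

\subsection{Relation to the Mean Field Model}
Theorem~3 of~\cite{wyl} needs a restriction on the initial state, because $s_{k,i}\equiv1$ is also stationary for Eq.~\eqref{eq:ode}. There is also a gap in the proof of Lemma~2 of~\cite{wyl}: the service terms at levels $i\ge2$ contribute to the drift with a positive sign. We obtain a corrected statement by applying Theorem~\ref{thm:dynamic} to a deterministic matrix $P$.

\begin{cor}\label{cor:ode}
Let $\rho<1$, and let $p$ be a positive distribution on a finite set of positive degrees. Among the states with $\|\bm s\|<\infty$, Eq.~\eqref{eq:ode} has exactly one stationary point $\bm s^*$, and every solution converges to it in norm. If $M=\sum_kp(k)\sum_iq_{k,i}(0)e^{\eta i}$ is finite, then $\|\bm s(t)-\bm s^*\|\le CMe^{-ct}$. Here $C,c>0$ depend only on $\rho$, $\eta$ and the largest degree.
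\end{cor}

Appendix~\ref{app:dynamic} proves the theorem and the corollary.

\section{Related Work}
\textbf{Mean field models}. The power of two choices in queues was analyzed in~\cite{vdk,mitz}, and the limit extends to suitably regular graphs with diverging degrees~\cite{bmw}. Gast~\cite{gast} studies the deviation from this limit at finite degree. Goldsztajn and Ferragut~\cite{gf} show that bounded flexibility forces at least geometric queue tails. Finite-time limits on sparse graphs are developed in~\cite{gr}.

\textbf{Convergence rates}. Luczak and McDiarmid~\cite{lm} prove rapid mixing on the complete graph by following two copies that differ in one task. We use their coupling. The closest result to Theorem~\ref{thm:static} is~\cite[Theorem~3.10]{rm}. It gives the bound $(c_1+c_2t)^{-\alpha}$, with $\alpha\le1$, in a related bipartite model, for initial states below the stationary one. That bound needs only a load condition on the graph. Ours decays faster than any power, but uses the randomness of the graph.

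\textbf{Dynamic graphs}. Goldsztajn, Borst and van Leeuwaarden~\cite{gbl-fluid} obtain a fluid limit when the redrawing rate tends to infinity. Fernley and Gerencs\'er~\cite{fg} treat a locally rewired regular hypergraph at small load. Theorem~\ref{thm:dynamic} concerns global redraws at a fixed rate and any load below one.

\textbf{Rare regions}. Servers of diverging degree can saturate~\cite{gbl-sat}, whereas the degrees in Lemma~\ref{lem:pump} are bounded. Weighing the probability of a rare region against its lifetime, as in Theorem~\ref{thm:lower}, is the idea behind Griffiths effects in disordered magnets~\cite{drs,cmm}.

\section{Conclusion}
We have bounded the convergence of the stochastic collaboration system, uniformly in the population and at every load below one. On configuration graphs with degrees in $[2,\Delta]$, the rate is at least stretched-exponential if the graph is static, and exponential if it is redrawn. The static rate can fail to be exponential. Our example of this uses very large degrees and one particular load, and the exact static rate between the bounds of Theorems~\ref{thm:static} and~\ref{thm:lower} remains open.

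\appendices
\section{Couplings and Moment Bounds}\label{app:tools}
A \emph{network} consists of a finite set $V$ of unit-rate servers and finitely many Poisson streams. A stream has two ends, possibly equal, and its tasks join the shorter end. The network has \emph{load at most $\rho'$} if the rate of each stream can be divided between its ends so that no server is charged more than $\rho'$.

Every polling matrix gives load at most $\rho$, by charging each task to the user that generates it. In $G$, an edge $e=\{u,v\}$ is a stream of rate $\lambda_e=\rho/d_u+\rho/d_v\le\rho$.

\subsection{Shared Clocks}
Give each server a Poisson process of service points of rate one, and each stream a Poisson process of arrival points. An arrival point carries a uniformly random ordering $(u,v)$ of its ends. In state $x$ the task joins $u$ if $x_u\le x_v$, and joins $v$ otherwise.

If two copies are in states $Y$ and $Y+e_\xi$, we call their difference a \emph{token} at $\xi$, of \emph{height} $Y_\xi+1$.

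\begin{lem}\label{lem:token}
A service point at $\xi$ lowers the height by one. At height zero the token dies and the copies agree. At an arrival point of a stream with an end at $\xi$, the token stays or moves to the other end, and its height grows by zero or one. No other point affects it.
\end{lem}
\begin{proof}
Only an arrival that the two copies route differently needs checking. If $\xi=u$, this requires $Y_u=Y_v$, and the token moves to $v$ at the same height. If $\xi=v$, it requires $Y_u=Y_v+1$, and the token moves to $u$ and gains one.
\end{proof}

Join two states by a shortest chain of unit steps. The lemma shows that the coupling preserves order and does not increase $\ell_1$ distance. For $y\le x$, the distance $\|X^x(t)-X^y(t)\|_1$ is the number of living tokens of the chain. Adding an arrival point, or deleting a service point, leaves each later state unchanged or adds one task to it. Finally, routing depends only on differences of queue lengths, so induction over the points gives
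\begin{equation}\label{eq:shift}
X^{n\one}(t)\le X^0(t)+n\one.
\end{equation}

\subsection{Moments}
\begin{lem}\label{lem:mom}
Consider a network with load at most $\rho'$ and generator $\mathcal L$, and put $\Phi(x)=\sum_ue^{\eta x_u}$.

a) $\mathcal L\Phi\le-a\Phi+|V|$.

b) Start from $n\one$, and let $at\ge\eta n$. For integers $i,j\ge1$, the probability that at least $j$ queues hold at least $i$ tasks at time $t$ is at most $\bigl(e|V|(1+1/a)e^{-\eta i}/j\bigr)^j$.
\end{lem}
\begin{proof}
Let $\Phi_j(x)=\sum_{|J|=j}\prod_{u\in J}e^{\eta x_u}$, where $J\subseteq V$. Let $\Phi_{j,u}$ be the sum of the terms with $u\in J$. Then $\sum_u\Phi_{j,u}=j\Phi_j$, and $x_u\le x_v$ implies $\Phi_{j,u}\le\Phi_{j,v}$. An arrival at $u$ adds $(e^\eta-1)\Phi_{j,u}$ to $\Phi_j$. Since tasks join the shorter end, arrivals contribute at most $\rho'(e^\eta-1)j\Phi_j$ to the drift.

Services contribute at most $-(1-e^{-\eta})j\Phi_j+\sum_{u:x_u=0}\Phi_{j,u}$, and the last sum is at most $(|V|-j+1)\Phi_{j-1}$. Hence
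\[
\mathcal L\Phi_j\le-aj\Phi_j+(|V|-j+1)\Phi_{j-1},
\]
which includes a).

Each queue grows by at most a Poisson variable in finite time, so we may take expectations. The functions $\phi_j(t)=\E\Phi_j/\binom{|V|}{j}$ satisfy $\phi_j'\le-aj\phi_j+j\phi_{j-1}$. The function $\Gamma(t)=e^{\eta n-at}+1/a$ satisfies $(\Gamma^j)'=-aj\Gamma^j+j\Gamma^{j-1}$. Induction on $j$ gives $\phi_j\le\Gamma^j$. The event in b) forces $\Phi_j\ge e^{\eta ij}$, and Markov's inequality finishes the proof.
\end{proof}

Part a) holds for every polling matrix. In both models, therefore,
\begin{equation}\label{eq:mom}
\frac1N\E\Phi(Q(t))\le Me^{-at}+1/a.
\end{equation}
The empty state is accessible from every state, so Foster's criterion gives a unique stationary law. In the dynamic model we apply it at the redraw times, and note that the process regenerates at each redraw that finds the system empty. By Fatou's lemma, $\E\Phi\le|V|/a$ in stationarity.

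\subsection{Private Clocks}
A second construction of the process $X$ on $G$ gives different users independent clocks. Keep the service points. Give each half-edge a Poisson process of rate $\rho$, with independent uniform marks in $[0,1]$. Suppose a half-edge at $u$ belongs to the edge $e=\{u,v\}$. A point on it adds a task to $u$ if its mark is at most $(\lambda_e/\rho)\chi(X_u-X_v)$. Here $\chi$ equals $1$, $1/2$ or $0$ for a negative, zero or positive argument. The generator is unchanged.

For a set $S$ of users, \emph{keep} some of the edges inside $S$, and declare every other half-edge at $S$ \emph{open} or \emph{closed}. Define a process $Z$ on $S$ from the same points. Kept edges follow the rule above, open half-edges accept every point, and closed half-edges accept none. Thus $Z$ is a network in which an open half-edge is a stream of rate $\rho$ with both ends at its user.

\begin{lem}\label{lem:comp}
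Let $j\ge0$ be an integer. Suppose $X\le Z+j$ on $S$ at the start of a time interval, and $X<j$ at the far end of every closed half-edge throughout the interval. Then $X\le Z+j$ on $S$ throughout.
\end{lem}
\begin{proof}
A first violation would occur at a user $u$ with $X_u=Z_u+j$. A service point cannot cause it. A point on an open half-edge is accepted by $Z$. A point on a closed half-edge is rejected by $X$, because $X_u\ge j$. On a kept edge $X_u-X_v\ge Z_u-Z_v$, so $Z$ accepts whenever $X$ does.
\end{proof}

\section{Proof of Convergence on Static Graph}\label{app:static}
In this appendix $C,c>0$ depend only on $\rho,\Delta,\eta$, and $n$ is large in terms of these parameters. Fix an integer $R$ with $\rho(1+1/R)\le\rho'$. Put
\[
g=\Delta(e^\eta-1),\quad \ell=2\lceil8\eta^{-1}\log n\rceil,\quad t_j=B^jn\ \ (j=1,2,3).
\]
The integer $B$ is independent of $n$ and so large that
\begin{equation}\label{eq:times}
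\begin{gathered}
\eta n\le at_1,\qquad \eta n+gt_1\le a(t_2-t_1),\\
\eta n+gt_2+2n\log(e\Delta)\le a(t_3-t_2)/2.
\end{gathered}
\end{equation}
Let $X$ start from $n\one$, with private clocks. Let $\nu_v(t)$ be $n$ plus the number of points on the half-edges of $v$ up to time $t$. Then $X_v(t)\le\nu_v(t)$ and $\E e^{\eta\nu_v(t)}\le e^{\eta n+gt}$.

Call $v$ \emph{warm} if $X_v\ge\ell$ at some time in $[t_1,t_3]$, and \emph{hot} if $X_v\ge2\ell$ at some time in $[t_2,t_3]$. We pass to integer times through the following fact.
\begin{itemize}
\item[($*$)] A queue that is at least $\ell$ at some time in $[s-1,s]$ either is at least $\ell/2$ at time $s$, or has at least $\ell/2$ service points in that interval. The latter event has probability at most $Ce^{-\eta\ell/2}\le Cn^{-8}$.
\end{itemize}

\subsection{Hot Clusters Are Small}
\begin{lem}\label{lem:cluster}
If $N\ge n^{20}$, a given user $o$ lies in a connected set of $n$ hot users with probability at most $e^{-n}$.
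\end{lem}
\begin{proof}
Let $\tau$ specify a set $S\ni o$ of $n$ users, together with $n-1$ pairs of half-edges that make $S$ a tree. A depth-first traversal shows that any $G$ contains at most $\Delta^{2n}$ such trees. Thus $\sum_\tau\Pp(\tau\subset G)\le\Delta^{2n}$, and it suffices to prove
\begin{equation}\label{eq:goal}
\Pp(\text{all of $S$ is hot}\mid\tau\subset G)\le C^nn^{-cn}.
\end{equation}
Condition on $\tau\subset G$. Call the half-edges at $S$ that $\tau$ does not use \emph{free}. Put $\epsilon=1/(32R)$.

\textbf{Step 1: few free half-edges return to $S$}. The probability that the free half-edges form at least $j$ pairs among themselves is at most $((\Delta n)^2/N)^j$. So fewer than $\epsilon n$ of them are matched in this way, except with probability $C^nn^{-cn}$. In Steps 2--4 we also condition on these pairs.

\textbf{Step 2: hiding the neighbors of $S$}. The remaining free half-edges are matched to a uniformly random set $D$ of half-edges outside $S$. Its size is now fixed and at most $\Delta n$. The other outside half-edges are matched uniformly. Choose $\lfloor N/n^4\rfloor$ of their pairs uniformly at random. Let $D'$ consist of $D$ and both halves of each chosen pair, so that $N/n^4\le|D'|\le3N/n^4$.

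Let $\mathcal O$ be the structure formed by $D'$ and the matching of the outside half-edges not in $D'$. For each $\mathcal O$ and each candidate $D\subseteq D'$, the number of pairings of $D'\setminus D$ is the same. Hence $\mathcal O$ is uniformly distributed, and given $\mathcal O$, the set $D$ is a uniform subset of $D'$ of its size.

Define $Z$ on the users outside $S$ by opening $D'$ and keeping the remaining edges, starting from $n\one$. Lemma~\ref{lem:comp} gives $X\le Z$ there. The process $Z$ is a function of $\mathcal O$ and the clocks. Therefore \emph{$D$ is still a uniform subset of $D'$ given $\mathcal O$ and $Z$}.

\textbf{Step 3: most open half-edges cause no overload}. Call a half-edge of $D'$ \emph{isolated} if, in $\mathcal O$, the ball of radius $2R$ around its user induces a tree and carries no other half-edge of $D'$. Let $U$ count the half-edges of $D'$ that are not isolated.

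Exploring such a ball reveals at most $C$ further half-edges. Each is open with conditional probability $O(n^{-4})$, and closes a cycle with conditional probability $O(1/N)$. So $\E U\le CN/n^8$.

We can generate $\mathcal O$ from a uniform permutation of the outside half-edges, by opening the first $|D'|$ and pairing the rest consecutively. A transposition changes $U$ by at most $C$. If transpositions change a function of a uniform permutation of $m$ objects by at most $C$, then it exceeds its mean by $z$ with probability at most $e^{-z^2/(2C^2m)}$; this is the bounded differences inequality~\cite{mcd}. Hence
\begin{equation}\label{eq:U}
\Pp(U>N/n^7)\le e^{-cN/n^{14}}\le e^{-cn^6}.
\end{equation}

Let $Z'$ be the network of $Z$ without the streams of the non-isolated open half-edges. We claim that its load is at most $\rho'$. Begin by charging each user $v$ the share $\rho/d_v$ for each of its kept half-edges. The balls of radius $R$ around the isolated half-edges are disjoint trees. On each edge from depth $i-1$ to depth $i\le R$ of such a tree, transfer the fraction $1-i/R$ of the parent's share to the child.

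The center now pays $\rho$ for its open half-edge and at most $\rho/R$ for its edges. A user at depth $1\le i<R$ receives at most $(1-i/R)\rho/2$ and passes on at least $(1-(i+1)/R)\rho/2$, because all degrees are at least two. Every charge is therefore at most $\rho(1+1/R)$, which proves the claim.

\textbf{Step 4: few neighbors of $S$ are warm}. Fix $\mathcal O$ with $U\le N/n^7$, and an integer $s\in(t_1,t_3]$. To bound the law of $Z(s)$, couple $Z$ and $Z'$ by shared clocks. Their $\ell_1$ distance is at most the number of arrivals on the deleted streams. This number is Poisson with mean at most $B^3N/n^6$, so it is at most $2B^3N/n^6$ except with probability $e^{-cN/n^6}$.

Let $j=\lceil N/n^6\rceil$. By Lemma~\ref{lem:mom} b), fewer than $j$ users have $Z'(s)\ge\ell/2$, except with probability $(C/n^2)^j$. By independence, the same bound holds for the users with at least $\ell/2$ service points in $[s-1,s]$.

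Now sum over $s$, and use ($*$) and Eq.~\eqref{eq:U}. Except with probability $Ce^{-cn^6}$, at most $CN/n^5$ users have $Z\ge\ell$ at some time in $[t_1,t_3]$. They include all warm users outside $S$, and they carry at most a fraction $C/n$ of $D'$. By Step 2, the probability that at least $\epsilon n$ half-edges of $D$ belong to warm users is at most
\[
2^{\Delta n}(C/n)^{\epsilon n}+Ce^{-cn^6}\le C^nn^{-cn}.
\]

\textbf{Step 5: $S$ cannot be hot without warm neighbors}. A \emph{piece} is a leaf of $\tau$, or a path of $R$ users that all have degree two in $\tau$. We use the standard alternative between leaves and bare paths~\cite{kriv}. If $\tau$ has $n_1$ leaves, then at least $n-2n_1$ users have degree two in $\tau$, and they form at most $2n_1$ maximal paths. These contain at least $(n-2n_1)/R-2n_1$ disjoint pieces. Whether or not $n_1\ge n/(8R)$, we can therefore fix at least $n/(8R)=4\epsilon n$ disjoint pieces.

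For a piece $I$, keep the tree edges inside $I$, open the tree half-edges leaving $I$, and close its free half-edges. Let $Z^I$ be this network, started at time $t_1$ from $(\nu_v(t_1))_{v\in I}$. These processes use disjoint sets of clocks, so they are independent.

Each has load at most $\rho'$. This is clear for a leaf. For a path, number the users $1,\dots,R$ and the streams $0,\dots,R$ in order. Charge the fraction $i/R$ of stream $i$ to user $i$, and the rest to user $i+1$. Each user pays at most $\rho(1+1/R)$.

Lemma~\ref{lem:mom} a) and Eq.~\eqref{eq:times} give $\E\Phi(Z^I(s))\le C$ for $s\ge t_2$. Call $I$ \emph{faulty} if some queue of $Z^I$ is at least $\ell$ at some time in $[t_2,t_3]$. By ($*$), this has probability at most $Cn^{-7}\le1/n$. So fewer than $2\epsilon n$ pieces are faulty, except with probability $2^nn^{-2\epsilon n}$.

Outside the exceptional events of Steps 1, 4 and 5, there is a piece $I$ that is not faulty and whose free half-edges all lead to outside users that are not warm. Lemma~\ref{lem:comp} then gives $X\le Z^I+\ell<2\ell$ on $I$ during $[t_2,t_3]$. The users of $I$ are not hot, which proves Eq.~\eqref{eq:goal}.
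\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\textbf{Small clusters drain}. Put $L=2\ell+\lceil\eta^{-1}\log(2n^{20}/a)\rceil$, which is $O(\log n)$. Call $o$ \emph{good} if $X_o(t_2)\le L$, or if some set $S\ni o$ has both of the following properties:
\begin{itemize}[leftmargin=*]
\item every user outside $S$ and adjacent to $S$ has $X\le L$ throughout $[t_2,t_3]$;
\item at some time in $[t_2,t_3]$, every user of $S$ has $X\le L$.
\end{itemize}
We claim that, for every $N$,
\begin{equation}\label{eq:good}
\Pp(o\text{ is not good})\le2e^{-n}.
\end{equation}

Fix $G$ and a set $S$ with $|S|\le n^{20}$. Keep the edges inside $S$ and close its other half-edges. Start this network $Z^S$ at time $t_2$ from $(\nu_v(t_2))_{v\in S}$. While $\Phi\ge2|S|/a$, Lemma~\ref{lem:mom} a) gives $\mathcal L\Phi\le-a\Phi/2$. By optional stopping and Eq.~\eqref{eq:times}, the probability that $\Phi(Z^S)\ge2|S|/a$ throughout $[t_2,t_3]$ is at most
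\[
e^{\eta n+gt_2-a(t_3-t_2)/2}\le(e\Delta)^{-2n}.
\]
Otherwise there is a time at which $\max Z^S\le L-2\ell$.

If $N<n^{20}$, take $S$ to be the set of all users. Then $X\le Z^S$, and Eq.~\eqref{eq:good} follows. If $N\ge n^{20}$, take a union bound over the connected sets $S\ni o$ with $|S|<n$, of which there are at most $\Delta^{2n}$. A user that is not hot is good. If $o$ is hot, its component $S$ among the hot users is one of these sets, except on the event of Lemma~\ref{lem:cluster}. The outside neighbors of $S$ are not hot, so Lemma~\ref{lem:comp} gives $X\le Z^S+2\ell$ on $S$. This proves Eq.~\eqref{eq:good}.

\textbf{Low tokens die}. Being good depends only on $G$ and the path of $X$. Hence Eq.~\eqref{eq:good} also holds with shared clocks, which we use from now on. Join $y$ to $x$ by an increasing chain of unit steps. The height of each token is at most the value of $X$ at its position. By Eq.~\eqref{eq:shift}, a user holds at most $n$ tokens at any time. So the expected number of tokens that are at users that are not good at time $t_2$ is at most $2nNe^{-n}$.

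For a token alive at time $t_2$, let $\sigma\ge t_2$ be the first time its height is at most $L$. This is a stopping time. If the token is at a good user at time $t_2$, then $\sigma\le t_3$. Indeed, unless it is already low or dies, it either moves to an outside neighbor of $S$ or is still in $S$ when all of $S$ is low.

Suppose that in each of the $L$ unit intervals after $\sigma$, the token's user has a service point and none of its streams has an arrival. Then the token dies. Given the past at $\sigma$, this has probability at least $(e^{-\Delta}(1-e^{-1}))^L\ge n^{-A}$ for a suitable integer $A$. The number of tokens alive at time $t_2$ is at most $\|x-y\|_1$. Summing over them proves the lemma with $t_*=t_3+L$.\qed

\subsection{Proof of Theorem~\ref{thm:static}}
Let $\delta(t)=\E\|Q(t)-X^0(t)\|_1/N$. This function is nonincreasing, and $\delta(0)\le M/\eta$. At a time $s$, truncate all queues of both copies at $n$. This preserves their order and does not increase their distance. By Eq.~\eqref{eq:mom}, it removes at most $CMNe^{-\eta n}$ tasks in expectation, and Lemma~\ref{lem:token} shows that this error does not grow. Lemma~\ref{lem:round} now gives
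\[
\delta(s+t_*)\le(1-n^{-A})\delta(s)+CMe^{-\eta n}.
\]
After $n^{A+1}$ iterations we get $\delta(Cn^{A+2})\le CMe^{-\eta n/2}$. This holds for every $n\ge n_0$, so $\delta(t)\le CMe^{-ct^\alpha}$ with $\alpha=1/(A+2)$. The same bound applies to $Q^*$, for which $M\le1/a$. The triangle inequality completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:static}}
a) If $X^0(t)$ and $X^{H\one}(t)$ both equal $Q^*(t)$, then so does $X^x(t)$ for every $x\le H\one$. By Theorem~\ref{thm:static}, this fails with probability at most $CNe^{\eta H-ct^\alpha}$. At the stated time this is at most $N^{-2}$. Apply Markov's inequality to the conditional probability given $G$.

b) The value $X^0_o(t)$ is determined by the degrees, edges and clocks within distance $j+1$ of $o$, unless a time-ordered chain of $j$ arrival points along a path ends at $o$. Such a chain has probability at most $(\Delta t)^j/j!$. Given $d_o$, the law of this neighborhood converges as $N\to\infty$, because each explored half-edge leads to a new user of degree $k$ with limiting probability $kp(k)/\overline k$. So $\overline{\bm s}(t)$ exists. By Theorem~\ref{thm:static} and Fatou's lemma, every subsequential limit of the expected stationary distributions is within $Ce^{-ct^\alpha}$ of $\overline{\bm s}(t)$, for every $t$. All these limits therefore coincide.\qed

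\section{Proof of the Lower Bound}\label{app:lower}
\subsection{Proof of Lemma~\ref{lem:pump}}
All degrees here are at least $k$, so every edge has rate at most $2/k$. For a pattern $\mathsf T$, let $Z_{\mathsf T}$ be the stationary queue length of its root.

\textbf{Adding a root}. Form $\mathsf T$ by joining a new root to patterns $\mathsf T_c$, through edges of rates $\lambda_c$. Write $\pi_i=\Pp(Z_{\mathsf T}=i)$ and $F(i)=\Pp(Z_{\mathsf T}<i)$. For a threshold $j$, let
\[
\beta=\sum\nolimits_c\lambda_c\one\{Z_{\mathsf T_c}\ge j\},
\]
with independent terms. Let $\tilde\beta$ be the same sum for the children's stationary queues inside $\mathsf T$. Deleting the new edges can only lower queues, so $\tilde\beta$ stochastically dominates $\beta$.

While the root is below $j$, it receives tasks at rate at least $\tilde\beta$. For $0<b<\E\beta$, the balance between levels $i$ and $i+1$ therefore gives
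\begin{equation}\label{eq:bal}
\pi_{i+1}\ge b\pi_i-\varepsilon_i\qquad(0\le i<j),
\end{equation}
where $\varepsilon_i=\E[(b-\tilde\beta)^+;Z_{\mathsf T}=i]$. Since $(z-d)^+\le z^2/(4d)$ for $d>0$,
\[
\varepsilon:=\sum_{i<j}\varepsilon_i\le\E(b-\beta)^+\le\frac{\operatorname{Var}\beta}{4(\E\beta-b)}.
\]
Independence gives
\[
\operatorname{Var}\beta\le\frac2k\sum_c\lambda_c\Pp(Z_{\mathsf T_c}\ge j)\,\Pp(Z_{\mathsf T_c}<j).
\]
Summing Eq.~\eqref{eq:bal} yields $F(i+1)\ge bF(i)-\varepsilon$ for $i\le j$. If $b>1$, it follows that for integers $m\ge0$,
\begin{equation}\label{eq:tail}
F(j-m)\le b^{-m-1}+\frac{\varepsilon}{b-1}.
\end{equation}

\textbf{Gaining one level}. We construct patterns $\mathsf A_j$ with a root of degree $k$. The root, and one child of degree at most $600k$, each hold at least $j$ tasks with stationary probability at least $0.9$. For $\mathsf A_0$, take one edge whose ends have degree $k$.

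Put $w=4000$, and let $k$ be a large multiple of $w$. Below, $o(1)$ refers to $k\to\infty$ and is uniform in $j$ and in all sufficiently large $K$. Note that $\rho=1-o(1)$. We pass from $\mathsf A_j$ to $\mathsf A_{j+1}$ in four steps. In the last three, $\sum_c\lambda_c\le601$ and $\E\beta-b$ is bounded away from zero, so $\varepsilon=o(1)$.

\emph{1) A much higher root of degree $K$.} The root of $\mathsf A_j$ and its child are both at least $j$ with probability at least $0.8$. If the next unit of time has $4w$ arrivals on their edge and no service at either end, both reach $j+2w$. Hence $\Pp(Z_{\mathsf A_j}\ge j+2w)\ge\delta$, where $\delta>0$ depends only on $k$.

Let $\mathsf B$ have a root of degree $K$ joined to $K-1$ copies of $\mathsf A_j$. At threshold $j+2w$ we have $\E\beta\ge(K-1)\rho\delta/k$. Take $b=\E\beta/2$, which gives $\varepsilon\le1/k$. If $K>600k$ is large in terms of $k$, Eq.~\eqref{eq:tail} gives $\Pp(Z_{\mathsf B}<j+2w)\le1/k$.

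\emph{2) A widely spread root of degree $k$.} Let $\mathsf C$ have a root of degree $k$ joined to $k/w$ copies of $\mathsf A_j$ and $k-1-k/w$ copies of $\mathsf B$. At threshold $j$ we have $\E\beta\ge1+0.8/w-o(1)$. Summing Eq.~\eqref{eq:bal} with $b=1+1/(2w)$ gives
\[
\pi_j\ge F(j)/(2w)-o(1).
\]
At threshold $j+2w$ we have $\E\beta\ge1-1/w-o(1)$. Take $b=1-2/w$, so that $b^{2w}\ge1/60$. Then Eq.~\eqref{eq:bal} gives $\pi_{i'}\ge\pi_i/60-o(1)$ whenever $j\le i\le i'\le j+2w$.

Let $P_+=\Pp(Z_{\mathsf C}\ge j+w)$. Sum the last inequality over $j+w\le i'<j+2w$, first with $i=i'-w$ and then with $i=j$. This yields
\begin{align*}
60P_+&\ge\Pp(j\le Z_{\mathsf C}<j+w)-o(1),\\
120P_+&\ge F(j)-o(1).
\end{align*}
Thus $181P_+\ge1-o(1)$, and $P_+\ge1/200$.

\emph{3) A root in the upper part of that spread.} Let $\mathsf D$ have a root of degree $600k$ joined to $600k-1$ copies of $\mathsf C$. At threshold $j+w$ we have $\E\beta\ge3-o(1)$. With $b=2$, Eq.~\eqref{eq:tail} gives
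\[
\Pp(Z_{\mathsf D}<j+w-11)\le2^{-12}+o(1)\le1/2400.
\]

\emph{4) Return to degree $k$.} Let $\mathsf A_{j+1}$ have a root of degree $k$ joined to $k-1$ copies of $\mathsf D$. At threshold $j+w-11$,
\[
\E\beta\ge(1+1/600)(1-1/2400)-o(1).
\]
Take $b=1+1/1200$ and $m=3600$ in Eq.~\eqref{eq:tail}. The root is below $j+w-3611$ with probability at most $0.06+o(1)<0.1$. Since $w>3611$, the root is at least $j+1$ with probability at least $0.9$. So is each child, by step 3 and monotonicity. This completes the induction, with one choice of $k$ and $K$ for all $j$.

\textbf{Reducing the error probability}. Suppose a root of degree $k$ is below $j$ with probability at most $\gamma\le0.1$. Join $k-1$ copies to a new root of degree $k$. For large $k$ we have $\E\beta\ge7/4$ and $\operatorname{Var}\beta\le4\gamma/k$. With $b=3/2$, the new root is below $j-m$ with probability at most $(2/3)^{m+1}+8\gamma/k$. This is at most $\gamma/2$ for some $m=O(\log(1/\gamma))$.

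Start from $\mathsf A_{3H}$ and repeat this step $O(\log H)$ times. The error falls below $H^{-2}$, while the threshold drops by $O(\log^2H)\le H$. The final pattern has depth $O(H)$ and degrees at most $K$, so it has at most $e^{CH}$ vertices.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Constants now depend on $k,K,p$. Form a \emph{trap} by joining a user $u$ of degree three to three copies of the pattern in Lemma~\ref{lem:pump}. Each edge at $u$ has rate $\rho(1/3+1/k)=1/3$. The trap has $m\le e^{CH}$ vertices. Explore its edges one at a time, starting at a given user $u$ of degree three. This shows that, for all large $N$, the graph contains the trap at $u$ with the prescribed degrees with probability at least $e^{-Cm}$.

Fix such a graph, use shared clocks, and let $t\ge1$. By the stationary moment bound, there is an integer $H'=O(H)$ such that some stationary queue of the isolated pattern exceeds $H'$ with probability at most $H^{-2}$. Consider the following four events. They are independent, because the first concerns the initial state and the others use disjoint sets of points.

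\emph{1) $Q^*_u(0)\ge1$.} When $u$ is empty, it receives tasks at rate at least $1/2$. By balance, this event has probability at least $1/3$.

\emph{2) The patterns fill.} During $[0,1]$ the trap has no service point, the edges at $u$ have no arrival, and every other edge of the trap has at least $2H'$ arrivals. This has probability at least $e^{-CmH\log H}$. It implies $X^0_u(1)=0$, and $X^0(1)\ge H'$ on the three patterns.

\emph{3) The roots stay high.} Run each pattern in isolation from $H'\one$ at time $1$, and require its root to exceed $H$ throughout $[1,t]$. Comparison with a stationary copy shows that the root is below $2H$ at a given time with probability at most $2H^{-2}$. Falling from $2H$ to $H$ takes $H$ service points. So the requirement holds on a given unit interval with probability at least $1-3H^{-2}$.

These events are increasing in the arrival points and decreasing in the service points. Such events are positively correlated, by the Harris--FKG inequality for Poisson processes~\cite[Theorem~20.4]{lp}. Hence event 3 has probability at least $(1-3H^{-2})^{3t}$.

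\emph{4) The queue at $u$ stays between its barriers.} Consider the walk that starts from $1$ at time $1$, steps up at arrivals on the edges at $u$, and steps down at service points of $u$. Require it to stay in $[1,H]$ until time $t$. Both steps have rate one. The walk killed outside $[1,H]$ has the eigenfunction $\sin(\pi i/(H+1))$, whose decay rate is at most $\pi^2/H^2$. So this event has probability at least $\sin(\pi/(H+1))\,e^{-\pi^2t/H^2}$.

Suppose all four events occur. By monotonicity, the neighbors of $u$ exceed $H$ in $X^0$ throughout $[1,t]$. Every arrival on an edge at $u$ therefore joins $u$, in both $X^0$ and $X^{e_u}$. The token between these copies stays at $u$, and its height is the walk in event 4. Since $Q^*\ge X^{e_u}$,
\[
\sum_{i\ge1}2^{-i}\bigl(\one\{Q^*_u(t)\ge i\}-\one\{X^0_u(t)\ge i\}\bigr)\ge2^{-H}.
\]
The left side is nonnegative for every user and every outcome. Average over users and graphs, and let $N\to\infty$. The left side in Theorem~\ref{thm:lower} is then at least
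\[
\exp\bigl(-e^{C_1H}-C_1t/H^2\bigr)
\]
for a constant $C_1$. Take $H=\lfloor(\log t)/(2C_1)\rfloor$.\qed

\section{Proof of Convergence on Dynamic Graph}\label{app:dynamic}
\subsection{Proof of Theorem~\ref{thm:dynamic}}
Choose $\theta\in(0,\eta/2]$ with $g:=\Lambda(e^\theta-1)\le r/4$. Let $a_\theta$ be $a$ with $\theta$ in place of $\eta$, and let $f(y)=N^{-1}\sum_ve^{\theta y_v}$. A pair $u\ne v$ carries a stream of rate $\lambda_{uv}=\rho(P_{uv}+P_{vu})$, and self-polls at $u$ have rate at most $\rho$. The streams at any user have total rate at most $\Lambda$.

Follow one token, with lower copy $Y$ and height $h$. Let $z=e^{\theta h}$ while it lives, and $z=0$ afterwards.

\textbf{One period}. Suppose a fresh matrix is drawn at time $0$, with the token at $u$ and $Y(0)=y$, and hold this matrix fixed. Let $\sigma$ be the first arrival on a stream $\{u,v\}$, $v\ne u$, that finds $Y_v\ge Y_u$. Before $\sigma$ the token stays at $u$ and is raised only by self-polls. Hence $\E[z(t);t<\sigma]\le z(0)e^{-a_\theta t}$.

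If the token lives at time $\sigma$, then $h(\sigma)\le Y_v(\sigma-)+2$. The expectations of both $z$ and $e^{\theta Y_v}$ grow at exponential rate at most $g$. Summing over the possible arrivals at time $\sigma$ gives
\[
\E[z(t);\sigma\le t\mid P]\le te^{2\theta+gt}\sum_{v\ne u}\lambda_{uv}e^{\theta y_v}.
\]
By Eq.~\eqref{eq:dyn}, the average of this over $P$ is at most $2\Lambda te^{2\theta+gt}f(y)$.

Let $T$ be the exponential time until the next redraw. Let $0<c\le\min(a_\theta/2,r/4)$ and $\gamma=r/(r+a_\theta/2)<1$. Integrate over $T$, and use Lemma~\ref{lem:mom} a) with $\theta$ in place of $\eta$. This gives
\begin{align*}
\E[e^{cT}z(T)]&\le\gamma z(0)+C_1f(y),\\
\E[e^{cT}f(Y(T))]&\le\gamma f(y)+C_2,
\end{align*}
where $C_1,C_2$ do not depend on $c$. Put $\Psi=z+2C_1f(Y)/(1-\gamma)$ and $\kappa=(1-\gamma)/2$. Then
\[
\E[e^{cT}\Psi(T)]\le(1-\kappa)\Psi(0)+C_3,
\]
with $C_3$ also independent of $c$.

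\textbf{A supermartingale}. We combine this drift with a chance of dying, as in the usual drift and minorization argument~\cite{mt}. Let $\Psi_0=(C_3+1)/\kappa$. If $\Psi(0)\le\Psi_0$, the height is at most $h_0=\lceil\theta^{-1}\log\Psi_0\rceil$. The token then dies by consecutive services before time $T$ with probability at least $p_0=(1+\Lambda+r)^{-h_0}$.

Put $B=(C_3+1)/p_0$, and decrease $c$ until $Bc/(r-c)\le1$. Let $F=\Psi+B$ while the token lives, and $F=0$ afterwards. For a living token,
\begin{multline*}
\E[e^{cT}F(T)]-F(0)\\
\le-\kappa\Psi(0)+C_3+1-Bp_0\one\{\Psi(0)\le\Psi_0\}\le0.
\end{multline*}
So if $\tau_1<\tau_2<\cdots$ are the redraw times, $e^{c\tau_j}F(\tau_j)$ is a nonnegative supermartingale.

The first matrix may depend on the initial state. For the first period we use only the growth rate $g$, which gives $\E[e^{c\tau_1}F(\tau_1)]\le2F(0)$. If the token lives at time $t$, then either no redraw occurs in $[t/2,t]$, or the supermartingale reaches $e^{ct/2}$. By the maximal inequality, given the initial data,
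\[
\Pp(\text{the token lives at time }t)\le e^{-rt/2}+2F(0)e^{-ct/2}.
\]

\textbf{Summing over tokens}. Join $0$ to $x=Q(0)$ by an increasing chain of unit steps. Each of the $x_u$ tokens at $u$ has $1\le F(0)\le C(e^{\theta x_u}+f(x))$. Use $x_u\le e^{\theta x_u}/\theta$, the Cauchy--Schwarz inequality and $2\theta\le\eta$. The sum of $F(0)$ over all tokens is then at most $C\sum_ue^{\eta x_u}$. Hence $\E\|Q(t)-X^0(t)\|_1\le CMNe^{-ct/2}$. The same bound for $Q^*$ and the triangle inequality finish the proof.\qed

\subsection{Proof of Corollary~\ref{cor:ode}}
Give the users labels $k_u$ in the support of $p$, with frequencies $p_N\to p$, and set $P_{uv}=k_v/\sum_wk_w$. This matrix satisfies Eq.~\eqref{eq:dyn} with $\Lambda=1+k_{\max}$. Redrawing it changes nothing, so Theorem~\ref{thm:dynamic} applies with $r=1$. Start the queues independently, with the laws given by a state $\bm s(0)$ of finite norm.

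The drift of the empirical state $\bm s^{(N)}$ is exactly the right side of Eq.~\eqref{eq:ode}, with $p_N$ in place of $p$. Level $i$ of this drift is a polynomial in levels $i-1,i,i+1$, with coefficients independent of $i$. So the drift is Lipschitz in $\ell_2$ on the set of states. Replacing $p_N$ by $p$ changes it by $o(1)$ in $\ell_2$, since $\sum_iq_{k,i}^2\le1$. The initial error and the martingale part have mean square $\ell_2$ norms $O(1/N)$ and $O(t/N)$. Gronwall's inequality gives $\bm s^{(N)}(t)\to\bm s(t)$ in probability.

For two initial states, couple the initial queues by quantiles. Lemma~\ref{lem:token}, Theorem~\ref{thm:dynamic} and Fatou's lemma give
\begin{align}
\|\bm s(t)-\hat{\bm s}(t)\|&\le\|\bm s(0)-\hat{\bm s}(0)\|,\label{eq:nonexp}\\
\|\bm s(t)-\hat{\bm s}(t)\|&\le C(M+\hat M)e^{-ct}.\label{eq:contr}
\end{align}
By Eq.~\eqref{eq:mom}, the exponential moment of $\bm s(t)$ is at most $Me^{-at}+1/a$. Applying Eq.~\eqref{eq:contr} to time shifts shows that the solution from the empty state is Cauchy. Its limit $\bm s^*$ has exponential moment at most $1/a$, and is stationary by Eq.~\eqref{eq:nonexp}. Now Eq.~\eqref{eq:contr} gives the stated rate. States of finite support are dense among those of finite norm, so Eq.~\eqref{eq:nonexp} extends the convergence to all of the latter. Uniqueness follows.\qed

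\end{document}
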